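# Competitive Retrieval: When Does the Modification Race End?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When publishers compete for multiple queries, best response dynamics can cycle even though an equilibrium exists. We locate the onset of this failure in large markets. In our version of the multiple-queries ranking game, emphasis is counted in words, the retrieval score peaks at a large number $P$ of words, documents may contain $P^3$ words or more, and the corpus is initially empty. Let $\rho$ be the number of documents per query that the corpus can hold at the peak. A pure equilibrium exists if $\rho\ge2$. We prove that if publishers move in random order and use shortest best responses, convergence has a sharp threshold at $\rho=(6/\pi^2)\ln P$. For $\rho>1$ below the threshold, no choice among best responses reaches an equilibrium in subexponential time, and at fixed $\rho$ users meanwhile receive an $O(1/\ln P)$ fraction of the equilibrium welfare. We find the threshold for every distribution of times between updates whose hazard rate is bounded away from zero and infinity. Finally, a minimum waiting time between updates removes the logarithm. With a cyclic order, shortest best responses converge for every $\rho>2$.

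## 1 Introduction

Publishers on the Web edit their documents in order to be ranked first. Their competitors respond with edits of their own, so the corpus that a search engine ranks is a product of its past rankings [13]. A basic question about such a setting is whether the edits ever stop, and what users are shown in the meantime.

Nachimovsky, Tennenholtz, Raiber and Kurland [17] studied this question for publishers who divide the emphasis of a document among several queries. They characterized when the resulting game has a pure Nash equilibrium. Call the number of documents per query that the corpus can hold at the peak of the retrieval function the **load**, denoted $\rho$. Their condition is essentially $\rho\ge2$. They also gave a game with two publishers and three queries in which best responses cycle although an equilibrium exists. They suggested that the modification race may harm users, and that ending it may require the search engine to intervene.

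A single cycle leaves the main questions open. Does the race typically find an equilibrium when there is one? How much do users lose when it does not? How small an intervention suffices? We answer these questions for large markets in which emphasis is an integer number of words and the score peaks at a large number $P$ of words.

The answers depend on the timing of updates. Suppose that the times between a publisher's updates have distribution $F$, with mean one and hazard rate bounded away from zero and infinity. For a race that starts from an empty corpus, the critical load is

$$\rho_c=\frac{\ln P}{I(F)},\qquad\text{where}\quad I(F)=\int_0^\infty\ln\frac1{F(x)}\,dx .$$

Exponential times correspond to a uniformly random order of moves, and give $I(F)=\pi^2/6$. Thus the load needed to *reach* an equilibrium exceeds the load needed to *have* one by an unbounded factor.

Here is an informal explanation. On most of the queries it addresses, a best response copies the current winner's emphasis and adds one word. Near the peak, each query is therefore outbid about once every $1/\rho$ time units. Outbid documents stay in the corpus until their authors update, and only they keep the winner from cutting back. The probability that they are all gone is about $\prod_{i\ge1}F(i/\rho)\approx e^{-I(F)\rho}$. When this happens the query collapses, and rebuilding it takes about $P$ further acts of outbidding. The race can reach the peak only if $Pe^{-I(F)\rho}$ is small.

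Our results concern large markets. The first three assume large $P$, and the first two also assume a document length of at least $P^3$ words.

- **An exponentially long race.** For $1<\rho\le(1-\varepsilon)\rho_c$, a race from the empty corpus reaches no equilibrium for exponentially long, however publishers choose among best responses. Throughout, welfare is at most $(1+\varepsilon)\rho/\rho_c$ of the optimum (Theorem 1).
- **A permanent loss to users.** For $\varepsilon\le\rho\le2-\varepsilon$, welfare is $O(1/\ln P)$ of the optimum with high probability at every late time, from every initial corpus (Theorem 2). Every mixed equilibrium attains at least about half of the optimum.
- **Sharpness.** For $\rho\ge(1+\varepsilon)\rho_c$, shortest best responses converge quickly from the empty corpus (Theorem 3).
- **An intervention.** With a minimum waiting time between updates, shortest best responses converge from the empty corpus at a load independent of $P$. A cyclic order needs only $\rho>2$ (Theorem 4). The ranking function is unchanged and no documents are added.

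## 2 Related Work

The closest work is that of Nachimovsky et al. [17], described above, and its continuation by Nachimovsky and Tennenholtz [18]. The latter stabilize the game by planting static documents tailored to its parameters. They prove convergence for a class of fair best responses, in a regime that corresponds to $\rho\le1$. Both papers use real-valued emphasis. We analyze the race without planted documents, and intervene only in the timing.

Other work obtains convergence by replacing the ranking or attribution rule [1, 5, 14, 15]. Ben-Porat, Rosenberg and Tennenholtz [2] prove convergence under the standard ranking when each publisher chooses one topic. Raifer et al. [19] explain the mimicking of winners by uncertainty about the ranker. In our game it is forced by the limited document length (Lemma 3).

The game is a multiplayer Colonel Blotto game [3] with caps [10]. Ghosh and Goldberg [8] bound the convergence time of best responses in lottery contests. Gradual outbidding followed by collapse is the pattern of Edgeworth cycles [16], also observed in sponsored search [6]. Evaluating the welfare of non-convergent dynamics goes back to Goemans, Mirrokni and Vetta [9]. Heinrich et al. [11] show that the order of play matters greatly in random games. There a random order helps and a cyclic order hurts, which is the opposite of our finding. The integral that gives $\pi^2/6$ also appears in Holroyd's threshold for modified bootstrap percolation [12]. We are not aware of an earlier sharp threshold of this kind for a ranking game or a Blotto game.

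## 3 Game Theoretic Analysis

### 3.1 Game Definition

There are $n$ publishers and $m$ queries. Fix integers $P,k\ge2$ and let $B=kP$ be the document length. A document is a vector $d\in\{0,\dots,P\}^m$ with $\sum_jd^j\le B$. We call a positive entry $d^j$ a **bid** on query $j$. The retrieval score increases strictly with the bid, up to the peak $P$. A document with $d^j=0$ is not retrieved for $j$.

A **corpus** consists of one document per publisher. Let $M_j$ be the highest bid on $j$, or $0$ if there is none. Each query is worth one unit of **utility**, shared equally among its highest bidders. This is the game of [17] with peak $p=1/k$, except that emphasis is integral, cannot exceed the peak, and earns nothing when it is zero.

The **load** and the users' **welfare** are

$$\rho=\frac{nk}{m},\qquad SW=\frac1{mP}\sum_jM_j .$$

Clearly $SW\le\min\{1,\rho\}$. We fix $P,k,\rho$ and let $n$ and $m$ grow. In particular, we always assume $m\ge2B$.

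### 3.2 Game Analysis

We begin with two benchmarks. The first follows the construction in [17].

**Lemma 1.** *If $\rho\ge2$, there is a pure Nash equilibrium with $SW=1$.*

*Proof.* Give each publisher $k$ peak bids, assigning queries cyclically. The numbers of bids on different queries are at least two and differ by at most one. Hence only peak bids can earn anything, and each publisher already bids on $k$ queries with the fewest competing bids. ∎

The second uses a deviation argument of the kind common in price of anarchy bounds [21, 22]. It covers coarse correlated equilibria, and thus also pure and mixed Nash equilibria.

**Lemma 2.** *Every coarse correlated equilibrium has $\mathbb E[SW]\ge\frac12(1-\frac1k)\min\{1,\rho\}-\frac1P$.*

*Proof.* Some publisher has expected utility at most $m/n$. For $1\le y\le P$, she could bid $y$ on $\lfloor B/y\rfloor\ge(B-P)/y$ uniformly random queries. So for a uniformly random $j$ we have $\Pr[M_j<y]\le y/(\rho'P)$, where $\rho'=(1-1/k)\rho$. Therefore

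$$\mathbb E[SW]\ge\frac1P\sum_{y=1}^P\Big(1-\frac y{\rho'P}\Big)_+\ge\int_0^1\Big(1-\frac z{\rho'}\Big)_+dz-\frac1P\ge\frac{\min\{1,\rho'\}}2-\frac1P.\qquad∎$$

### 3.3 Best Response Dynamics

In an **update**, a publisher withdraws all her bids and then places the bids of a best response. We count these as new bids even if her document is unchanged. A **response rule** chooses among best responses. It may be randomized and may depend on the entire past, but not on the future.

In a given update, $a_j$ denotes the highest bid on $j$ after the withdrawal, or $0$ if there is none. The **water level** $\tau$ of a corpus is the $2B$-th smallest of $M_1,\dots,M_m$. Let $\tau$ be the water level just before the update. A new bid is **stray** if $d^j\ge2$ and it does not satisfy $d^j=a_j+1\le\tau+1$. Every bid that is not stray satisfies

$$d^j\le\min\{a_j,\tau\}+1.\tag{1}$$

**Lemma 3.** *Every best response has fewer than $P$ bids with $d^j>a_j+1$. If $\tau<P$, it has fewer than $2P$ stray bids.*

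*Proof.* If $P$ bids had $d^j>a_j+1$, we could take one word from each and place a peak bid on an unused query. This increases utility.

Now let $\tau<P$. At least $B\ge P+1$ unused queries have $a_j\le\tau$. Call them spare; each can be won with at most $\tau+1\le P$ words. Each of the following operations saves a word, does not reduce utility, and uses at most one spare query.

- Delete a bid with $d^j<a_j$.
- Reduce by one a bid with $d^j>a_j+1$.
- Replace a bid with $d^j=a_j+1>\tau+1$ by a win on a spare query.
- Replace two tying bids of sizes $2\le a\le a'$ by one outright win. Use the query of the first bid if $a<P$, and a spare query otherwise.

With $2P$ stray bids we could perform $P$ operations and then win another spare query, a contradiction. ∎

Our negative results hold for every response rule. For the positive results, publishers use shortest best responses, in the following sense. A best response is **frugal** if it has the fewest words among best responses and, subject to this, the fewest bids. A frugal rule always chooses such a response, and keeps the current document if it is one.

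A query is **secured** if it has at least two peak bids. Its **level** $\lambda_j$ is $P+1$ if it is secured, and $M_j$ otherwise. The levels **seen** by an updating publisher are those after her withdrawal. A **raise** is a bid $\min\{a_j+1,P\}$. It increases the seen level by one, unless the query is seen as secured. An update is a **sweep** if it raises every query seen as unsecured.

**Lemma 4.** *A frugal response has the following properties.*

1. *Each of its bids is a raise or equals $a_j$, and at least $k$ are raises.*
2. *If it bids on a query, it bids on every query of lower seen level.*
3. *It is a sweep, or it raises at least $k$ queries seen as unsecured.*

*Proof.* Bids below $a_j$ or above $a_j+1$ waste words. So each bid is a raise or a *low tie* $d^j=a_j<P$, which is worth at most $1/2$. There is at most one low tie: two could be replaced by a raise on the cheaper query, with no less utility, no more words and fewer bids. Fewer than $k$ raises would leave $P$ words for another raise, replacing the low tie if there is one. This would increase utility, which proves (1).

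For (2), suppose that the response bids on $j'$ but not on a query $j$ of lower seen level. Replace that bid by a raise on $j$. If $a_j<P$, the raise is worth $1$ and costs $a_j+1\le a_{j'}$. It is therefore no worse in utility or in words, and strictly better in one of them. If $a_j=P$, then $j'$ is secured, so the cost is unchanged and the value rises from at most $1/3$ to $1/2$.

For (3), we may assume by (1) that the response bids on a secured query. Then it has no low tie, since deleting that bid and adding one word to the tie would save words without reducing utility. By (2), it is a sweep. ∎

Once all queries are secured, what remains is a congestion game [20].

**Lemma 5.** *Under a frugal rule, if all queries are secured then they remain secured, and documents change at most $2kn^2$ more times. If every publisher keeps updating, the final corpus is a pure Nash equilibrium.*

*Proof.* An updating publisher sees a peak bid on every query. She therefore places $k$ peak bids on queries with the fewest competing peak bids. She sees just one such bid on at most $k$ queries, all of them her own, so she keeps those.

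Let $\Phi$ be the sum over queries of the squared number of peak bids. Initially $\Phi\le kn^2$. A publisher's first update increases $\Phi$ by at most $2kn$. Each later change strictly reduces the total number of competing peak bids on her queries, and so reduces $\Phi$ by at least two. This gives at most $n+\frac32kn^2\le2kn^2$ changes. ∎

### 3.4 Update Times

Except in Section 6, publishers update at the points of independent stationary renewal processes. The time between updates has distribution $F$, with mean one and hazard rate between $1/\kappa$ and $\kappa$ for some $\kappa\ge1$. We call such an $F$ **admissible**. Write $I=I(F)$, which is positive and finite, and let $\Gamma=-\ln(1-F)$ be the cumulative hazard. Let $N_i$ count the updates of publisher $i$, and let $h_i(t)\in[1/\kappa,\kappa]$ be her hazard rate at time $t$.

An event holds **with overwhelming probability** (w.o.p.) if it fails with probability at most $e^{-cn}$ for all large $n$. The constant $c>0$ may depend on the fixed parameters. It does not depend on the response rule, the initial corpus, or the position of the time window considered.

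Different queries are dependent, because they share publishers who are chosen adaptively. We handle this with the following device. Fix a time window. At each moment, an **alarm** of query $j$ is either idle or watches one publisher who holds a bid on $j$. The choice is predictable, that is, determined by the history before that moment. Two alarms of one query never watch the same publisher at once.

An alarm **sounds**, and then stops, when the publisher it watches updates. Its **reading** is the integral over time of the hazard rate of the watched publisher. If it has not sounded by the end of the window, we add an independent $\mathrm{Exp}(1)$ variable to the reading.

**Lemma 6.** *Fix $\delta>0$ and a window of fixed length. Each of the following holds w.o.p.*

1. *Every subinterval $[u,v]$ contains $n(v-u)\pm\delta n$ updates.*
2. *For given predictable processes $\xi_i$ bounded by a constant, every subinterval satisfies $\big|\sum_i\int_u^v\xi_i\,(dN_i-h_i\,dt)\big|\le\delta n$.*
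3. *Let $J$ be a set of queries determined at the start of the window. Give each a fixed number $r$ of alarms, and fix target intervals $A_1,\dots,A_r$. The number of queries in $J$ whose readings all lie in their targets is $q|J|\pm\delta n$, where $q=\prod_{\alpha=1}^r\Pr[\mathrm{Exp}(1)\in A_\alpha]$.*

The proof is in Appendix A.

## 4 The Race Below the Threshold

Fix an admissible $F$ and $\varepsilon\in(0,1)$, and let

$$T=\Big\lceil\Big(1+\frac\varepsilon2\Big)\frac{I\rho P}{\ln P}\Big\rceil .$$

The main lemma shows that a water level that has been below the peak for a while cannot reach $T$.

**Lemma 7.** *Let $P$ be large in terms of $F$ and $\varepsilon$, let $k\ge P^2$, and let $\varepsilon\le\rho\le(1-\varepsilon)\ln P/I$. There is $W=O((\ln P)^{1/3})$ such that the following hold for every response rule.*

1. *For every initial corpus and every $t_0\ge0$, w.o.p. there is no $\sigma\in(t_0+W,t_0+W+1]$ such that $\tau<P$ throughout $[t_0,\sigma)$ and $\tau(\sigma)\ge T$.*
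2. *From the empty corpus, w.o.p. $\tau<T$ throughout $[0,W+1]$.*

*Proof.* We count the queries that collapse in two ways. The publishers' words suffice to rebuild only few of them, while the update times force many to collapse.

Choose $\eta\in(0,1/4)$ and $\gamma>0$ with $(1+\varepsilon/2)(1-\eta)(1-2\eta)=1/(1-\gamma)$. Set

$$L=\lceil(1-\eta)T\rceil,\qquad s=\frac{\rho P}L,\qquad s'=\frac s{1-2\eta},$$

$$x=s^{-1/3},\qquad R=\lceil s^{2/3}\rceil,\qquad W=Rx,\qquad K=\lceil s'x\rceil+3,\qquad t_1=t_0+W.$$

In this proof, $o(1)$ refers to $P\to\infty$, uniformly in $\rho$ and $k$. We have

$$T<P,\qquad T-L=P^{1-o(1)},\qquad Is'=(1-\gamma+o(1))\ln P.$$

Call a bid *high* if it is at least $L$. A document has at most $B/L=sm/n$ high bids. By Lemma 6(1), we may assume that $[t_0,t_1+1]$ contains at most $n(W+2)$ updates, and that in each of its subintervals $[u,v]$,

$$\text{at most }\big(s(v-u)+\tfrac12\big)m\text{ high bids are placed.}\tag{2}$$

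Suppose that a time $\sigma$ as in part 1 exists.

**Step 1: few queries can collapse.** Call a query *clean* if it receives no stray bid in $(t_0,\sigma]$. By Lemma 3 and $k\ge P^2$, at most $2Pn(W+2)\le mP^{-1+o(1)}$ queries are not clean. By (1), the highest bid on a clean query rises by at most one per update.

Say that $j$ *collapses* if $M_j\le L$ at some time in $[t_0,t_1]$. All but $2B$ queries have $M_j(\sigma)\ge T$. If such a query is clean and collapses, it receives at least $T-L$ high bids by time $\sigma$. Hence, by (2),

$$\text{at most }2B+mP^{-1+o(1)}\text{ queries collapse.}\tag{3}$$

This argument already gives part 2. Take $t_0=0$, and let $\sigma\le W+1$ be the first time at which $\tau\ge T$. All $m$ queries collapse at time $0$, contradicting (3).

**Step 2: the water level rises slowly.** Let $J_0$ consist of $\lceil\eta m\rceil$ queries with the largest values of $M_j(t_0)$, and let $b$ be the smallest of these values. For $t\in[t_0,t_1]$ define

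$$\Lambda(t)=\max\Big\{b,\ L,\ \max_{t_0\le u\le t}\tau(u)\Big\}.$$

By (1), a clean query outside $J_0$ has $M_j(u)\le\Lambda(u)+1$. If $\Lambda(v)>\Lambda(u)$, then at some time in $(u,v]$ all but $2B$ queries have $M_j\ge\Lambda(v)$. So at least $(1-2\eta)m$ queries each receive at least $\Lambda(v)-\Lambda(u)-1$ high bids in $(u,v]$. By (2),

$$\Lambda(v)-\Lambda(u)\le s'(v-u)+2\qquad(t_0\le u\le v\le t_1).\tag{4}$$

Consider $t_0$ and the times in $(t_0,t_1]$ at which the running maximum of $\tau$ increases. Call $j$ *late* if $M_j<\tau$ at one of these times. There are at most $P$ such times, so at most $2BP$ queries are late.

**Step 3: an event that forces a collapse.** The corpus at time $t_0$ has at most $sm$ high bids. Let $J$ be the set of queries in $J_0$ that have at most $H=\lceil2s/\eta\rceil$ of them. Then $|J|\ge\eta m/2$. We now define alarms on $[t_0,t_1]$ for each $j\in J$. The definition does not refer to $\sigma$.

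If $j$ has no high bid at $t_0$, all its alarms stay idle. Otherwise, choose a highest bidder as the *leader*, and call the other high bidders *guards*. Whenever a publisher other than the leader places a high bid on $j$, she becomes the leader and the old leader is *demoted* to a guard. A guard ceases to be one at her next update. Let $\zeta_j$ be the first time at which the current leader updates. After $\zeta_j$, all alarms of $j$ are idle.

Divide the window into slots $(t_1-(r+1)x,\,t_1-rx]$ for $r=0,\dots,R-1$, so that slot $0$ is the last. Put $r_0=1+\lceil\kappa^2\rceil$. The alarms and their targets are as follows.

- **(a)** One alarm watches the leader whenever there is a guard. Its reading must exceed $\kappa W$.
- **(b)** One alarm watches the leader whenever there is no guard. Its reading must be below $x/(2\kappa)$.
- **(c)** There are $H$ alarms for the initial guards, one per guard. Their readings must be below $(W-x)/\kappa$.
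- **(d)** Each slot has $K$ alarms, which watch the guards created by its first $K$ demotions. The first alarm of each slot, and all alarms of slots $r\le r_0$, are *short*: their readings must be below $x/(4K\kappa)$. The other alarms of slot $r$ must have readings below $\Gamma((r-r_0)x)$.

Unused alarms stay idle.

We estimate the probability $q$ of Lemma 6(3). Alarms (a) and (b) contribute a factor $e^{-O(s^{1/3})}$. Alarms (c) contribute $(1-e^{-(W-x)/\kappa})^H=1-o(1)$. There are $O(s^{2/3})$ short alarms, each contributing $\Omega(1/s)$. Since $F$ is increasing, the remaining alarms contribute at least

$$\prod_{i\ge1}F(ix)^K\ge e^{-KI/x}\ge e^{-Is'-O(s^{1/3})}.$$

Thus $q\ge P^{-1+\gamma-o(1)}$. By Lemma 6(3), w.o.p.

$$\text{at least }mP^{-1+\gamma-o(1)}\text{ queries in }J\text{ meet all their targets.}\tag{5}$$

**Step 4: these queries collapse.** Let $j\in J$ meet its targets, be clean, and not be late. Suppose that it does not collapse. In particular, $M_j(t_0)>L$.

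Until $\zeta_j$, the leader holds a highest bid, $M_j$ does not decrease, and each demotion increases $M_j$ by exactly one. Since $j\in J_0$ is not late, $M_j(u)\ge\Lambda(u)$ for all $u<\zeta_j$ in the window. A bid placed on $j$ in a slot $(u,v]$ is at most $\Lambda(v)+1$. So by (4), each slot has at most $s'x+3\le K$ demotions before $\zeta_j$. Hence every guard is watched.

We claim that $\zeta_j\le t_1$. Suppose otherwise. By (c), the initial guards are gone when slot $0$ starts.

Consider a guard from slot $r$ whose alarm is not short. She placed her bid in that same slot, so at most $x$ time passed between her update and her demotion. If she were still a guard when slot $0$ starts, her reading would be at least

$$\Gamma((r-1)x)-\Gamma(x)\ge\Gamma((r-1)x)-\kappa x\ge\Gamma((r-r_0)x).$$

The last inequality holds because $\Gamma$ has slope at least $1/\kappa$. This reading is excluded by (d).

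A guard with a short alarm lasts less than $x/(4K)$. So only the at most $2K$ guards from slots $0$ and $1$ can be present in slot $0$, for a total time of at most $x/2$. Alarm (b) then has reading at least $x/(2\kappa)$, a contradiction.

Thus $\zeta_j\le t_1$. Alarm (a) cannot sound, since its reading would then be at most $\kappa W$. So the leader updates when there is no guard, and sees $a_j<L$. By (1), $M_j\le L$ after her update. Hence $j$ collapses after all.

Only $2BP+mP^{-1+o(1)}$ queries are late or not clean. So (5) contradicts (3) when $P$, and then $n$, are large. ∎

**Theorem 1.** *For every admissible $F$ and $\varepsilon\in(0,1)$ there is $P_0$ with the following property. Let $P\ge P_0$, $k\ge P^2$ and*

$$1<\rho\le(1-\varepsilon)\frac{\ln P}{I(F)} .$$

*There is $c>0$ such that, from the empty corpus and under every response rule, w.o.p. the following holds at all times $t\le e^{cn}$: the corpus is not a Nash equilibrium, and $SW\le(1+\varepsilon)I(F)\rho/\ln P$.*

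*Proof.* Let $\sigma$ be the first time at which $\tau\ge T$. Before $\sigma$ we have $\tau<T<P$. Apply Lemma 7(2), and Lemma 7(1) for each integer $t_0\le e^{cn}$. For small $c$, a union bound gives $\sigma>e^{cn}$ w.o.p.

Consider a time before $\sigma$. At least $k$ queries have no peak bid, so every publisher can obtain utility $k$. Some publisher has utility at most $m/n=k/\rho<k$. Hence the corpus is not an equilibrium.

By Lemma 3, fewer than $2Pn$ of the bids in the corpus were stray when placed. All other bids are at most $T$. Therefore

$$SW\le\frac TP+\frac{2Pn}m\le\frac{T+2\rho}P\le(1+\varepsilon)\frac{I\rho}{\ln P}.\qquad∎$$

For loads below two, the initial corpus does not matter, and the loss persists at all late times.

**Theorem 2.** *For every admissible $F$ and $\varepsilon\in(0,1)$ there is $P_0$ with the following property. Let $P\ge P_0$, $k\ge P^2$ and $\varepsilon\le\rho\le2-\varepsilon$. For every initial corpus, every response rule and every time $t\ge2\kappa\ln P$, w.o.p.*

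$$SW(t)\le(1+\varepsilon)\frac{I(F)\rho}{\ln P}.$$

*Proof.* We first show that for each $t_0\ge0$, w.o.p. $\tau<P$ throughout $[t_0+1,t_0+2]$.

Let $L'=\lceil(1-\varepsilon/4)P\rceil$, and call a bid *large* if it is at least $L'$. A corpus has at most $nB/L'\le(2-\varepsilon/2)m$ large bids. So at all times, at least $\varepsilon m/4$ queries have at most one.

A query becomes *exposed* at the first moment from $t_0$ on at which it has no large bid. We include the instant just after a withdrawal. While fewer than $\varepsilon m/8$ queries are exposed, at least $\varepsilon m/8$ unexposed queries have exactly one large bid. Let $\xi_i\le B$ be the number of unexposed queries whose only large bid belongs to publisher $i$. Her update exposes all of them. By Lemma 6(2), w.o.p. at least $\varepsilon m/(16\kappa)$ queries are exposed by time $t_0+1$.

There are w.o.p. at most $3n$ updates in $[t_0,t_0+2]$, and they place at most $6m$ large bids. By Lemma 3, at most $3Pn\le6m/P$ queries receive a bid above $a_j+1$. Every other exposed query needs at least $P-L'$ large bids to reach the peak. So throughout $[t_0+1,t_0+2]$, the number of queries below the peak is at least

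$$\frac{\varepsilon m}{16\kappa}-\frac{6m}P-\frac{6m}{P-L'}\ge2B,$$

for large $P$ and $n$. This proves the claim.

For large $P$ we have $t-\kappa\ln P\ge W+2$. Combining the claim with Lemma 7(1) on a bounded number of windows, w.o.p. $\tau<T$ throughout $[t-\kappa\ln P,\,t]$.

Each publisher independently fails to update in this interval with probability at most $1/P$. So w.o.p. at most $2n/P$ publishers fail to update, and they hold at most $2\rho m$ words in total. Bounding the other documents as in Theorem 1 gives $SW(t)\le(T+4\rho)/P$, which is at most $(1+\varepsilon)I\rho/\ln P$. ∎

**Corollary 1.** *Under the conditions of Theorem 2, for large $P$ and $n$, the game has no pure Nash equilibrium. The expected welfare at each time $t\ge2\kappa\ln P$ is an $O(1/\ln P)$ fraction of that of every mixed or coarse correlated equilibrium.*

*Proof.* The second statement follows by comparing Theorem 2 with Lemma 2. For the first, start at a pure equilibrium and let every publisher keep her document. Theorem 2 would then contradict Lemma 2. ∎

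## 5 The Race Above the Threshold

We next show that the constant in Theorem 1 is exact.

**Theorem 3.** *For every admissible $F$ and $\varepsilon\in(0,1)$ there is $P_0$ with the following property. Let $P\ge P_0$, $k\ge2$ and*

$$\rho\ge(1+\varepsilon)\frac{\ln P}{I(F)} .$$

*From the empty corpus and under every frugal rule, w.o.p. all queries are secured by time $P$. From then on $SW=1$, and a pure Nash equilibrium is reached after at most $2kn^2$ further changes of documents.*

*Proof.* The last sentence follows from Lemma 5. Put $s=(1+\varepsilon/2)\ln P/I$, $\Delta=1/s$ and $D=\lceil s^2\rceil$. For large $P$,

$$(\rho-4\kappa)\Delta\ge1+\varepsilon/4.\tag{6}$$

We use Lemma 6 on the window $[0,(P+3)\Delta]\subseteq[0,P]$, with $\delta$ sufficiently small. Let $\theta_0=0$, and let $\theta_\ell$ be the first time at which some query has level $\ell$. By Lemma 4(2),

$$\text{at time }\theta_\ell\text{, all but at most }B\text{ queries have level at least }\ell-1.\tag{7}$$

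**Step 1: withdrawals cost little.** Let $g_j$ be the sum, over publishers, of the decrease in $\lambda_j$ that the publisher's withdrawal would cause. For a secured query, $g_j\le2$. Otherwise $g_j$ is the difference between the two largest entries for $j$ in the corpus.

Let $\ell\le P$, and suppose that $\theta_{y+1}-\theta_y\le\Delta$ for all $y<\ell$. Let $t\in[\theta_\ell,\theta_\ell+3\Delta]$, and if $\ell<P$ assume also that $t<\theta_{\ell+1}$. We claim that w.o.p., for all such $\ell$ and $t$,

$$\sum_jg_j(t)\le4m.\tag{8}$$

For $1\le y\le P$, let alarm $(j,y)$ watch the publisher whose bid first brings $j$ to level $y$, from that bid until her next update. For $2\le d\le\min\{\ell-1,D\}$, let $E(j,\ell,d)$ be the following event: for all but at most one $i\in\{1,\dots,d\}$, alarm $(j,\ell-i)$ has reading at most $\Gamma((i+3)\Delta)$.

This event is a union of $d$ events of the form in Lemma 6(3). For each of them, $q$ is at most

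$$\varphi_d=\prod_{i=2}^dF((i+3)\Delta).$$

So w.o.p., for all $\ell$ and $d$, at most $(d\varphi_d+1/P)m$ queries satisfy $E(j,\ell,d)$.

Take a query $j$ that is not an exception in (7). Its alarm $(j,\ell-i)$ has started by time $t$, and started no earlier than $\theta_{\ell-i}\ge t-(i+3)\Delta$. Suppose that $g_j(t)\ge d+1\ge3$. Since $M_j(t)\le\ell$, at most one bid on $j$ is at least $\ell-d$. Hence all but at most one of the alarms $(j,\ell-1),\dots,(j,\ell-d)$ have sounded, and $E(j,\ell,\min\{d,D\})$ holds. Summing over $d$,

$$\sum_jg_j(t)\le3m+BP+m\Big(\sum_{d=2}^Dd\varphi_d+PD\varphi_D\Big).$$

Since $F(z)\le\kappa z$, we have $\varphi_d=O(s^{-1})$ for $d\ge2$ and $\varphi_d=O(s^{-5})$ for $d\ge6$. The sum over $d$ is therefore $O(1/s)$. Also, as $P\to\infty$,

$$\ln\frac1{\varphi_D}\ge s\int_{5\Delta}^{D\Delta}\ln\frac1{F(z)}\,dz=(1-o(1))Is=\Big(1+\frac\varepsilon2-o(1)\Big)\ln P.$$

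Hence $PD\varphi_D\to0$, and (8) follows.

Let $\xi_i\le B$ be the decrease in $\sum_j\lambda_j$ that the withdrawal of publisher $i$ would cause. Then $\sum_i\xi_i=\sum_jg_j$. By Lemma 6(2), on any interval of length $z$ on which (8) holds,

$$\text{withdrawals decrease }\textstyle\sum_j\lambda_j\text{ by at most }4\kappa zm+\delta n\text{ in total.}\tag{9}$$

**Step 2: each level takes time at most $\Delta$.** Suppose that $\ell<P$ is the first index with $\theta_{\ell+1}>\theta_\ell+\Delta$. The interval $(\theta_\ell,\theta_\ell+\Delta]$ contains at least $n\Delta-\delta n$ updates. Each makes at least $k$ raises, and each raise increases a level by one. By (7), the net increase of $\sum_j\lambda_j$ is at most $m+BP$. Together with (9), this gives

$$(\rho-4\kappa)\Delta m\le m+BP+(k+1)\delta n,$$

which contradicts (6). Hence $\theta_P\le P\Delta$, and (8) holds on $[\theta_P,\theta_P+3\Delta]$.

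**Step 3: the last queries are secured.** On that interval, $\sum_j\lambda_j$ can increase by at most $2m+BP$. By Lemma 4(3) and (9), at most $(2m+BP+12\kappa\Delta m+\delta n)/k$ of its updates are not sweeps. There are $3\Delta n\pm\delta n$ updates in all. By (6), at least $m/k$ of them are sweeps.

Call a corpus *ripe* if at most $B$ queries are unsecured and at most $n/4$ publishers hold peak bids. The corpus is ripe after each of these sweeps. Indeed, a sweep bids on every unsecured query, no peak bid predates $\theta_P$, and the interval has at most $n/4$ updates when $P$ is large.

Call publisher $i$ *harmless* if $\xi_i=0$. A publisher who is not harmless holds a peak bid, or holds the unique highest bid on an unsecured query. An update by a harmless publisher lowers no level, and raises an unsecured query if there is one. So from a ripe corpus, $B(P+1)$ consecutive harmless updates secure all queries. During such a run, at least $n/2$ publishers are harmless. The run therefore has conditional probability at least $(2\kappa^2)^{-B(P+1)}$, which does not depend on $n$.

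Start a trial of $B(P+1)$ updates whenever the corpus is ripe and no trial is running. The sweeps ensure that $\Omega(n)$ trials finish by time $\theta_P+3\Delta$. The probability that the first $\Omega(n)$ trials all take place and fail is exponentially small in $n$. ∎

For $F(x)=1-e^{-x}$, each update is made by a uniformly random publisher, and

$$I(F)=\sum_{r\ge1}\int_0^\infty\frac{e^{-rx}}r\,dx=\frac{\pi^2}6 .$$

Outside equilibrium, each update then changes a document with probability at least $1/n$. Theorems 1 and 3 give the following.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$, a large $P$, and $k\ge P^2$. Let publishers play frugal responses in uniformly random order from the empty corpus. W.o.p., the number of updates needed to reach an equilibrium is*

- *$e^{\Omega(n)}$ if $2\le\rho\le(1-\varepsilon)\frac6{\pi^2}\ln P$, although an equilibrium exists;*
- *$O(n^3)$ if $\rho\ge(1+\varepsilon)\frac6{\pi^2}\ln P$.*

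## 6 Intervening in the Update Times

The collapses in Section 4 occur when several recent bidders happen to update again very soon. A search engine decides when to re-index a document, so it can exclude this event. The next theorem is deterministic and holds for all $P,k\ge2$.

**Theorem 4.** *Let $N=\lceil2m/k\rceil+(P+2)^2$, and suppose that any $N$ consecutive updates are made by distinct publishers. From the empty corpus and under every frugal rule, all queries are secured within $(P+1)(m/k+1)$ updates. If every publisher keeps updating, the dynamics converges to a pure Nash equilibrium with $SW=1$.*

*Proof.* We show that no withdrawal lowers a level before all queries are secured. Suppose that update $w$ is the first to do so, and that it lowers query $j$. The withdrawn bid is a highest bid on $j$. Let $\ell$ be its size.

If $\ell=P$, let $u$ be the update that placed this bid. If $\ell<P$, let $u$ be the last update before $w$ that bid on $j$. In the second case, the bid placed at $u$ also has size $\ell$, because the level of $j$ has not changed since. The bid withdrawn at $w$ is the only remaining bid of that size, so the bid placed at $u$ is withdrawn at or before $w$. In both cases, $w-u\ge N$.

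At update $u$, the seen level of $j$ was at least $\ell-1$. By Lemma 4(2), after that update all but $B$ queries have level at least $\ell-1$. Hence

$$X=\sum_{j'}(\ell+1-\lambda_{j'})_+\le2m+B(P+1).$$

Consider the at least $N-1$ updates strictly between $u$ and $w$. None of them lowers a level.

If $\ell<P$, they do not bid on $j$. By Lemma 4(1) and (2), each raises at least $k$ queries of level at most $\ell$, and so reduces $X$ by at least $k$.

If $\ell=P$, then by Lemma 4(3) each reduces $X$ by at least $k$ or is a sweep. At most $P$ are sweeps, since $P+1$ sweeps would secure every query.

In both cases $N-1\le2m/k+P(P+1)+P$, a contradiction.

It remains to count updates. Initially $\sum_j(P+1-\lambda_j)=(P+1)m$. Until this sum vanishes, each update reduces it by at least $k$, or is one of at most $P+1$ sweeps. This gives the stated bound. Convergence follows from Lemma 5. ∎

**Corollary 3.** *Fix $P,k\ge2$ and $\rho$, and let $n$ be large. From the empty corpus, frugal responses converge to an equilibrium with $SW=1$ in each of the following cases.*

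1. *Publishers update in a fixed cyclic order, and $\rho>2$.*
2. *Updates follow independent stationary renewal processes whose gaps have mean one and are at least $x_0>0$, and $\rho>2/x_0$. Here convergence holds w.o.p.*

*Proof.* We have $N=2n/\rho+O(1)$. In case 1, $N\le n$, so Theorem 4 applies.

In case 2, Lemma 6(1) still holds, since each publisher makes boundedly many updates in a bounded window. The proof of Theorem 4 uses its hypothesis only for the first $(P+1)(m/k+1)$ updates. W.o.p. these fall in a bounded window, in which any $N$ consecutive updates span less than $x_0$ time. Such updates are made by distinct publishers. ∎

By Corollary 1, the constant $2$ in case 1 cannot be lowered when $P$ is large and $k\ge P^2$, since there would be no equilibrium to reach.

## 7 Conclusions

We studied the modification race in large multiple-queries ranking games with integral emphasis. Equilibria exist from load two on. For large $P$ and long documents, a race from the empty corpus with admissible random update times needs load $(1+o(1))\ln P/I(F)$ to find one in subexponential time. At any fixed load above one, the race meanwhile costs users a logarithmic factor of welfare. For frugal publishers, a waiting time between updates removes the logarithm, and a cyclic order closes the gap between existence and convergence.

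The results have three main limitations. The negative results rely on indivisible words and on $k\ge P^2$, and we make no claim for real-valued emphasis. The positive results assume frugal responses and an empty initial corpus. The threshold is asymptotic in $P$, and we have not estimated its lower-order terms. It remains open which load guarantees fast convergence from every initial corpus.

## A Proof of Lemma 6

Part 3 is a quantitative form of the time-change theorem for point processes [4], and part 2 is a standard exponential martingale bound in the style of [7].

**Part 1.** For a fixed interval, the publishers' update counts are independent and identically distributed. Their mean is the length of the interval, by stationarity. They have exponential moments, because the hazard rate is bounded. Apply Chernoff's bound to all intervals with endpoints in a sufficiently fine finite grid, and use monotonicity for the other intervals.

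**Part 2.** Let $C$ bound all $|\xi_i|$, and let $z$ be the length of the window. Let $X(t)$ be the sum of the integrals from the start of the window to $t$. Almost surely, no two publishers update simultaneously. Hence for every real $\beta$,

$$\exp\Big(\beta X(t)-\sum_i\int^t\big(e^{\beta\xi_i}-1-\beta\xi_i\big)h_i\,du\Big)$$

is a nonnegative supermartingale that starts at $1$. If $|\beta|C\le1$, the subtracted term is at most $\beta^2C^2\kappa zn$. The maximal inequality, with small $\beta$ of either sign, gives $\sup_t|X(t)|\le\delta n/2$ w.o.p.

**Part 3.** Consider an alarm with target $A$, and let $Z(t)$ be the hazard it has accumulated by time $t$. Put $y(z)=\Pr[z+\mathrm{Exp}(1)\in A]$. The function $y$ is Lipschitz and satisfies $y'=y-\mathbf 1_A$ except at the endpoints of $A$.

Define $Y(t)=y(Z(t))$ before the alarm sounds, and $Y(t)=\mathbf 1_A(Z(t))$ afterwards. While the alarm watches publisher $i$,

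$$dY=\big(\mathbf 1_A(Z)-y(Z)\big)(dN_i-h_i\,dt),$$

and otherwise $Y$ is constant.

Let $Y_j$ be the product of these processes over the alarms of query $j$. It starts at $q$. The alarms of $j$ watch distinct publishers, so the factors have no common jumps. By the product rule, $dY_j=\sum_i\xi_{ij}(dN_i-h_i\,dt)$ with predictable $|\xi_{ij}|\le1$. Moreover, $\xi_{ij}=0$ unless publisher $i$ holds a bid on $j$.

A publisher holds at most $B$ bids, so $|\sum_{j\in J}\xi_{ij}|\le B$. By part 2, w.o.p. $\sum_{j\in J}Y_j=q|J|\pm\delta n/2$ at the end of the window.

Now condition on the history up to that time. The events that the queries meet their targets depend only on the added exponential variables. They are therefore independent, with probabilities $Y_j$. Hoeffding's inequality completes the proof. ∎
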